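# THE PRICE OF WEIGHT SHARING IN NEURAL AFFINE MAXIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *Neural Affine Maximizer* (NAM) is a truthful auction whose boosting function is the negative of a convex neural network. When the prior treats all buyers alike and all goods alike, it is natural to share the network's weights across buyers and goods. Convexity alone costs no revenue, and neither does weight sharing alone. We show that the two together do, and we determine how much. With $n$ buyers, $m$ goods and $s=\min\{n,m\}$, the worst-case revenue ratio between the best NAM and the best weight-shared convex NAM is $(1+o(1))\ln s$. The lower bound holds for a correlated prior with a density, for any depth, width, convex activations and convex pooling, and for hidden tensors of any order $o(s)$. The matching upper bound uses order two, and order $s$ is lossless. At order two, a loss already occurs with 3 buyers and 6 goods.

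## 1 INTRODUCTION

Differentiable economics searches for high-revenue auctions by training neural networks [14]. Affine Maximizer Auctions (AMAs) are a popular search space, because every choice of their parameters is truthful [11, 13, 28].

Recently, the Neural Affine Maximizer [2] replaced the finite menu of an AMA by a boosting function on the whole outcome space, represented by an Input Convex Neural Network (ICNN, [1]). Convexity makes the outcome computable, and [2] proves that it sacrifices no expressive power. That work suggests permutation-equivariant convex networks as a way to speed up training.

Existing theory suggests that this step is also free. A symmetric prior has a symmetric optimal auction [12], which is the usual justification for equivariant architectures [25, 26]. Equivariant layers confuse certain highly regular matrices, but those form a set of measure zero. However, a NAM optimizes over the input of its network, and convexity ties its behavior on regular bids to its behavior on nearby bids. We therefore ask: *how much revenue does a NAM lose when its convex network shares weights across buyers and goods?*

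We call the worst-case ratio the **price of weight sharing** and show that it is $(1+o(1))\ln s$ (Theorems 4.1 and 4.3). The lower bound covers every equivariant convex network whose hidden tensors have order $o(s)$. The auction that beats these networks is itself symmetric and has a concave boost, so the loss is due to the architecture. To our knowledge, no bound in either direction was known.¹

The proof has two parts. First, a weight-shared convex NAM has the same optimal affine welfare on any two bid matrices that the Weisfeiler–Leman test cannot distinguish. Second, a signal of negligible value, hidden in such matrices, can raise the payments of almost all buyers at once.

¹ Appendix A discusses earlier work and the origins of our techniques.

## 2 PRELIMINARY

**Auction Model** A seller offers $m$ goods to $n$ additive buyers, and $s=\min\{n,m\}$. A type profile is a matrix $t\in\mathbb R_+^{n\times m}$ with rows $t_i$. The outcome space $\mathcal X$ consists of the nonnegative $n\times m$ matrices whose column sums are at most 1. We write $t[-i]$ for $t$ with row $i$ set to zero, and $W(t)=\sum_j\max_i t_{ij}$ for the optimal welfare.

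A *relabeling* permutes the rows and the columns of a matrix. A prior $\mathcal F$, or a function, is *symmetric* if it is invariant under all relabelings. Priors have bounded support. Scaling types and boosts together scales revenue, so we prove general statements for priors on $[0,1]^{n\times m}$.

**Neural Affine Maximizers (NAM)** A NAM is given by a continuous boost $\lambda:\mathcal X\to\mathbb R$. Additive constants are irrelevant, so we normalize $\max\lambda=0$. The NAM selects an outcome $x$ that attains

$$\Phi(t)=\max_{x\in\mathcal X}\ \langle t,x\rangle+\lambda(x)\tag{1}$$

and charges buyer $i$ the amount $p_i=\Phi(t[-i])-\langle t[-i],x\rangle-\lambda(x)\ge0$. The auction is truthful, and buyer $i$ has utility $\Phi(t)-\Phi(t[-i])\ge0$. An AMA is defined in the same way, with the maximum taken over a finite menu.

**Definition 2.1** (Potential)**.** A *potential* is a convex function $\Phi:\mathbb R_+^{n\times m}\to\mathbb R$ with $\Phi(0)=0$ that has, at every point, a subgradient in $\mathcal X$.

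The function (1) of any NAM or AMA is a potential. Let $\Phi'(t)$ be the right derivative of $c\mapsto\Phi(ct)$ at $c=1$. It equals the largest welfare $\langle t,x\rangle$ among the maximizers in (1). We break ties in the seller's favor, so the revenue at $t$ is

$$\mathrm{rev}_\Phi(t)=\Phi'(t)-\sum_{i}\big(\Phi(t)-\Phi(t[-i])\big).\tag{2}$$

Let $\mathrm{OPT}(\mathcal F)$ be the supremum of the expected revenue over all NAMs.

**Proposition 2.2.** *Let $\mathcal F$ be symmetric and let $\Phi$ be a potential. Some NAM with a concave, symmetric boost has expected revenue $\mathbb E_{\mathcal F}[\mathrm{rev}_\Phi]$.*

All proofs are in Appendix B.

**Remark 2.3.** *As in [2], all buyers have weight 1 in the affine welfare.*

## 3 EQUIVARIANT CONVEX NETWORKS

### 3.1 Definition

We define a broad class of networks, so that the lower bound does not depend on a particular layer design. Let $V=[n]\sqcup[m]$ be the set of buyers and goods. The *shape* of a tuple $I\in V^\ell$ records which entries are buyers and which entries coincide. A *selection* $I|_\alpha$ lists the entries of $I$ at a fixed sequence $\alpha$ of distinct positions.

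**Definition 3.1** (ECN)**.** An *Equivariant Convex Network* of order $r\ge2$ builds finitely many features $h(I;x)$. Each feature is indexed by the tuples of one length $\ell\le r$ and is obtained by one of three rules.

1. *Input.* $h(i,j;x)$ is $x_{ij}$ on buyer–good pairs and 0 on other pairs, or the negative of this feature.
2. *Combination.* $h(I)=\sigma\big(h_1(I|_{\alpha_1}),\dots,h_d(I|_{\alpha_d})\big)$. The function $\sigma$ is convex and nondecreasing, and may depend on the shape of $I$.
3. *Pooling.* $h(I)=\rho\big((h_1(I,v),\dots,h_d(I,v))_{v\in U}\big)$, where $U$ is the set of buyers or the set of goods. The function $\rho$ is convex, nondecreasing and invariant under permutations of $U$.

The output is a feature $f(x)$ indexed by the empty tuple, and the boost is $\lambda=-f$.

**Remark 3.2.** *An ICNN built from exchangeable matrix layers [18, 26] mixes each entry with its row mean, column mean and global mean. It has order 2, whatever its depth and width. Linear equivariant layers with nonnegative weights between tensors of order $\ell\ge2$ have order at most $2\ell$. Signed skip connections, maxout units, and max, top-$k$ or log-sum-exp pooling are all allowed.*

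Let $\mathrm{OPT}_r(\mathcal F)$ be the supremum of the expected revenue over ECNs of order $r$. The price of weight sharing is

$$\mathrm{Price}_r(n,m)=\sup_{\mathcal F}\frac{\mathrm{OPT}(\mathcal F)}{\mathrm{OPT}_r(\mathcal F)},$$

where $\mathcal F$ ranges over symmetric priors with $\mathrm{OPT}(\mathcal F)>0$.

### 3.2 Connection between ECN and NAM

Nothing is lost if we drop the sharing, the convexity, or the bound on the order.

**Proposition 3.3.** *For every symmetric prior, each of the following classes comes arbitrarily close to revenue $\mathrm{OPT}(\mathcal F)$:*

*(a) ICNNs without weight sharing;*

*(b) ReLU networks of exchangeable matrix layers, with weights of either sign;*

*(c) ECNs of order $\max\{s,2\}$.*

When all three restrictions are present, the obstruction is the following standard form of Weisfeiler–Leman equivalence [7, 19].

**Definition 3.4.** Matrices $t,\tilde t$ of the same size are *$r$-equivalent* if there is a relation $\sim$ between tuples of equal length at most $r$ such that:

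- (E1) the empty tuples are related;
- (E2) related tuples have the same shape, and $t_{ij}=\tilde t_{kl}$ for related buyer–good pairs $(i,j)\sim(k,l)$;
- (E3) $I\sim J$ implies $I|_\alpha\sim J|_\alpha$ for every selection $\alpha$;
- (E4) if $I\sim J$ and their length is below $r$, some bijection $\psi:V\to V$ satisfies $(I,v)\sim(J,\psi(v))$ for all $v$.

**Theorem 3.5.** *If $t$ and $\tilde t$ are $r$-equivalent, then the potential of every ECN of order $r$ satisfies $\Phi(t)=\Phi(\tilde t)$.*

The network never reads $t$. It is convexity that transfers its limitations from outcomes to bids.

## 4 THE PRICE OF WEIGHT SHARING

Throughout this section, $s\ge3$ and $C$ is an absolute constant.

### 4.1 Lower Bound

**Theorem 4.1.** *For every $r\ge2$,*

$$\mathrm{Price}_r(n,m)\ \ge\ \Big(1-\frac{Cr}{s}\Big)\ln s-2\ln\ln s-C.$$

*The bound holds even if only priors with a density are allowed.*

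We outline the construction.

**Step 1: A market of unknown size.** There are $N$ *ordinary* buyers, each wanting a different good at a common value $v$. Both $N$ and $v$ are random. A seller who knew $N$ could admit only $N-1$ winners and charge each of them $v$. But the market of size $N$ with one buyer removed looks like the market of size $N-1$. As a result, the revenues (2) at different sizes telescope, and only about a $1/\ln s$ fraction of the welfare can be collected.

**Step 2: A hidden signal.** We add *signal* buyers with very small values, whose bid matrix encodes $N$.

**Lemma 4.2.** *There is a constant $c_0>0$ such that, for all large $q$, there are $2^q$ matrices $B_N\in\{0,1\}^{2q\times512q}$, with three ones in every column, satisfying:*

*(a) any two of them are $r$-equivalent for all $2\le r\le c_0q$;*

*(b) if $N\ne N'$, then after any permutation of the rows of $B_N$, at least $32q$ of its columns are not columns of $B_{N'}$.*

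**Step 3: Reading the signal.** For each $N$, an AMA offers the outcomes that serve $N-1$ ordinary buyers and give the signal buyers a lottery shaped like $B_N$. By (b), using the wrong $N$ forfeits more value than the one extra winner brings, so this AMA behaves as if it knew $N$. By (a) and Theorem 3.5, the revenue of an ECN still telescopes.

### 4.2 Upper Bound

**Theorem 4.3.** *For every $r\ge2$, $\ \mathrm{Price}_r(n,m)\le\ln s+C(\ln s)^{2/3}$.*

Together, the two theorems give $\mathrm{Price}_r(n,m)=(1+o(1))\ln s$ whenever $r=o(s)$.

For a profile $t$, let $i^*$ be a buyer with the largest row sum, and put $W_-(t)=W(t[-i^*])$. Let $\mathrm{VCG}(t)$ be the sum over the goods of the second-highest value.

**Step 1: All buyers but one.** The buyers other than $i^*$ pay at most $W_-(t)$ in total. A fractional cap on the number of winners recovers a logarithmic share of this amount. The cap needs only max pooling, sum pooling and one ReLU.

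**Lemma 4.4.** *For every prior and every integer $K\ge2$,*

$$(1-1/K)\,\mathbb E[W_-]\le\big(\ln s+(K+1)^2+2\big)\,\mathrm{OPT}_2(\mathcal F).$$

**Step 2: The remaining buyer.** An ECN can copy any symmetric potential on the profiles where no two buyers want the same good. On other profiles, the error is at most the VCG revenue, which an ECN can also earn.

**Lemma 4.5.** *For every symmetric potential $\Phi$, some ECN of order 2 has a potential $\Psi$ with $|\Psi(t)-\Phi(t)|\le\mathrm{VCG}(t)$ on $[0,2]^{n\times m}$.*

In (2), this error is incurred once per buyer, and the lower bound exploits that. For the upper bound, we incur it only for buyer $i^*$.

## 5 A SMALL INSTANCE

With two buyers, order 2 is lossless by Proposition 3.3(c). With three buyers, it is not. Let

$$A=\begin{pmatrix}2&0&1\\1&2&0\\0&1&2\end{pmatrix},\qquad t^+=[\,2A\mid A\,],\qquad t^-=[\,2A\mid A^\top].$$

For $H\ge2$, let $\mathcal F_H$ draw $t^+$ with probability $1-1/H$ and $Ht^-$ otherwise, and then apply a uniformly random relabeling.

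**Proposition 5.1.** $\mathrm{OPT}_2(\mathcal F_H)\le33$, *while* $\mathrm{OPT}(\mathcal F_H)\ge33.75-15.75/H$.

For large $H$, every exchangeable convex network thus loses more than 2% of the revenue with 3 buyers and 6 goods.

## 6 CONCLUSIONS AND DISCUSSIONS

The expressiveness guarantee of NAMs does not survive weight sharing across both buyers and goods. The worst-case cost is a factor $(1+o(1))\ln\min\{n,m\}$, and removing it requires tensors of linear order, which have exponentially many entries. A designer who only wants a symmetric auction can avoid the loss by running an unshared NAM on randomly relabeled bids.

Our results have limits. They concern expressive power, and say nothing about training or about the size of the unshared network. The hard priors are correlated, and we do not know the price for independent buyers. Finally, Lemma 4.5 uses top-$k$ pooling followed by a maximum over matchings of buyers to templates. Max and sum pooling suffice for the $(1+o(1))\ln s$ bound when no buyer dominates, that is, when $\mathbb E[W_-]=(1-o(1))\,\mathbb E[W]$.

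# APPENDIX

## A FURTHER RELATED WORKS

**Symmetry in Auction Learning.** Daskalakis and Weinberg [12] show that symmetrizing a mechanism preserves its revenue, and Proposition 2.2 is the same averaging argument for potentials. Rahme et al. [26] introduce exchangeable layers to auction learning, and Qin et al. [25] study the benefits of equivariance. AMenuNet [13] uses an equivariant network to generate a finite menu, so it is not an ECN. Sun et al. [30] compare AMAs with general truthful auctions under correlated priors. Our comparison stays within the class of affine maximizers.

**Expressive Power of Networks.** The Weisfeiler–Leman limits of equivariant networks are well known [23, 31], as is universality away from a lower-dimensional set [21]. Proposition 3.3(b) rests on the latter phenomenon. Definition 3.1 is a convex version of the tensor language of [15]. The lower bounds for ICNNs in [5, 20] concern depth and size, both of which we leave unrestricted.

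**Symmetric Convex Programs.** Theorem 3.5 adapts to convex networks the technique of averaging a solution over color classes, known for linear programs [9, 16]. Atserias et al. [4] relate symmetric extended formulations to counting logic. Lemma 4.2 is a many-instance version of the parity constructions in [3, 7, 24], and its local consistency argument follows [29].

**Auction Theory.** Extracting surplus through correlated bids goes back to Crémer and McLean [10]. Separating types of different scales by lotteries appears in [17]. The benchmark $W_-$, with a logarithmic guarantee for a different mechanism, is due to Micali and Valiant [22]. Limiting supply is studied in [27]. Discounting prices to absorb errors is a standard device, attributed to Nisan (see [6]).

## B OMITTED PROOFS

Put $\mathcal B=[0,2]^{n\times m}$. Revenue on $[0,1]^{n\times m}$ depends only on the restriction of the potential to $\mathcal B$. The subgradient inequalities at $t$ and at $t+u$ give

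$$0\le\Phi(t+u)-\Phi(t)\le W(u)\qquad\text{for all }u\ge0.\tag{3}$$

If a boost $\lambda$ has potential $\Psi$ and $1<c\le2$, then $\lambda/c$ has potential $\Psi_c(t)=\Psi(ct)/c$. Convexity along rays and (3) give

$$\Psi\le\Psi_c\le\Psi+(c-1)W,\qquad \Psi_c'(t)\ge\frac{\Psi(ct)-\Psi(t)}{c-1}\ge\Psi'(t).\tag{4}$$

### B.1 Proof of Proposition 2.2

The average of $\Phi\circ\pi$ over all relabelings $\pi$ is a symmetric potential. It has the same expected revenue, because (2) is linear in $\Phi$ and $\mathcal F$ is symmetric. So assume that $\Phi$ is symmetric, and define

$$f(x)=\max_{u\in\mathcal B}\ \langle u,x\rangle-\Phi(u).\tag{5}$$

This function is convex, nondecreasing and symmetric on $\mathbb R^{n\times m}$. For $t\in\mathcal B$ we have $\langle t,x\rangle-f(x)\le\Phi(t)$, with equality when $x\in\mathcal X$ is a subgradient at $t$. Hence the boost $-f$ has potential $\Phi$ on $\mathcal B$. □

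### B.2 Proof of Proposition 3.3

Fix a symmetric potential $\Phi$, and let $f$ be as in (5). Suppose that a potential $\Psi$ is within $\eta$ of $\Phi$ on $\mathcal B$. By (2) and (4), on $[0,1]^{n\times m}$,

$$\mathrm{rev}_{\Psi_c}\ge\mathrm{rev}_\Phi-\frac{2\eta}{c-1}-n\big(2\eta+(c-1)m\big).$$

With $c=1+\sqrt\eta$, the loss vanishes as $\eta\to0$. All three classes are closed under positive scaling, so it suffices to approximate $\Phi$ uniformly on $\mathcal B$.

**Part (a).** ICNNs uniformly approximate every continuous convex function on a compact convex set ([8]; see [2, Theorem 4.4]). Apply this to $f$ on $\mathcal X$.

**Part (b).** One exchangeable layer computes the triples $\tau_{ij}(x)=(x_{ij},\sum_lx_{il},\sum_kx_{kj})$. Call $a\in\mathcal X$ *generic* if its row sums are distinct and its column sums are distinct. For such $a$, choose $\epsilon>0$ so that the $\ell_1$-balls of radius $\epsilon$ around its $nm$ triples are disjoint, and put

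$$d_a(x)=\sum_{k,l}\Big|\,\epsilon-\sum_{i,j}\big(\epsilon-\|\tau_{ij}(x)-\tau_{kl}(a)\|_1\big)_+\Big|.$$

If $d_a(x)=0$, every ball contains a triple of $x$. It then contains exactly one, which lies at its center. Matching row sums and column sums shows that $x$ is a relabeling of $a$. Conversely, $d_a$ vanishes on all relabelings of $a$.

For a finite set $\mathcal A$ of generic points, the boost $\max_{a\in\mathcal A}(-f(a)-Md_a(x))$ is an exchangeable ReLU network with signed weights. As $M\to\infty$, its maximum in (1) decreases to $\max_{a\in\mathcal A,\pi}(\langle t,\pi a\rangle-f(a))$. The convergence is uniform on $\mathcal B$ by Dini's theorem. Generic points are dense in $\mathcal X$, so this limit can be made uniformly close to $\Phi$.

**Part (c).** Suppose that $n=s\ge2$. On tuples $(i_1,\dots,i_{n-1},j)$, form $n$ features: the entries $x_{i_1j},\dots,x_{i_{n-1}j}$, and the sum of column $j$ minus these entries. Pool over the goods with $\rho=f$. If $i_1,\dots,i_{n-1}$ are distinct buyers, the result is $f(x)$. Set it to zero on all other shapes, sum over the tuples, and divide by $n!$. If $n=1$, pool the input feature directly. If $m=s$, exchange the roles of buyers and goods. □

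### B.3 Proof of Theorem 3.5

**Step (a): Colors.** Properties (E1)–(E4) hold for the identity relation and are preserved by inverses, compositions and unions. The union of all such relations, within and between $t$ and $\tilde t$, is therefore an equivalence relation on the tuples of both matrices, and it satisfies (E1)–(E4). Call its classes *colors*.

By (E4), tuples of the same color have equally many one-entry extensions of each color. By induction on the length, each color occurs equally often in $t$ and in $\tilde t$.

For a tuple $J$ of $\tilde t$, let $\mu_J$ be the uniform distribution on the tuples of $t$ that have the color of $J$. If $I$ has law $\mu_J$, then $I|_\alpha$ has law $\mu_{J|_\alpha}$. Indeed, reordering entries is a bijection between color classes, and deleting the last entry has fibers of equal size.

**Step (b): Averaging.** Given $x\in\mathcal X$, let $\tilde x_{kl}$ be the mean of $x_{ij}$ under $\mu_{(k,l)}$. We show by induction that every feature satisfies

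$$h(J;\tilde x)\le\mathbb E_{I\sim\mu_J}\,h(I;x).\tag{6}$$

Inputs satisfy (6) with equality. For a combination, $I$ and $J$ have the same shape, so (6) follows from Step (a), the monotonicity of $\sigma$ and Jensen's inequality.

For a pooling, draw $I$ from $\mu_J$. Then draw $\psi$ uniformly among the bijections of $U$ for which $(I,\psi(v))$ has the color of $(J,v)$ for all $v$. Such bijections exist by (E4). For each $v$, the tuple $(I,\psi(v))$ has law $\mu_{(J,v)}$, because the number of extensions of that color does not depend on $I$. Writing $\mathbf h=(h_1,\dots,h_d)$, we get

$$h(J;\tilde x)\le\rho\big((\mathbb E\,\mathbf h(I,\psi(v);x))_v\big)\le\mathbb E\,\rho\big((\mathbf h(I,\psi(v);x))_v\big)=\mathbb E\,h(I;x).$$

The three steps use the monotonicity, convexity and invariance of $\rho$.

**Step (c): Conclusion.** Applied to column sums, (6) shows that $\tilde x\in\mathcal X$. Applied to the output, it gives $f(\tilde x)\le f(x)$. Moreover, $\langle\tilde t,\tilde x\rangle=\langle t,x\rangle$, since each color of buyer–good pairs has a single value and the same size in both matrices. Thus $\Phi(\tilde t)\ge\Phi(t)$. Exchanging the two matrices gives equality. □

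### B.4 Proof of Lemma 4.2

Let $M=128q$, and draw independent uniform three-element subsets $e_1,\dots,e_M$ of a set of $q$ variables. For $b\in\mathbb F_2^M$, define $B(b)$ as follows.

- Its rows are the pairs $(u,a)$ of a variable and a bit.
- Its columns are the pairs $(k,\beta)$ with $\beta\in\mathbb F_2^{e_k}$ and $\sum_u\beta_u=b_k$.
- An entry is 1 if $u\in e_k$ and $\beta_u=a$, and is 0 otherwise.

The matrices $B_N$ come from $2^q$ independent uniform vectors $b$.

**Step (a): Expansion.** Let $1\le y\le q/2$ and $w=\lfloor7y/4\rfloor$. The probability that some $y$ triples cover at most $w$ variables is at most

$$\binom My\binom qw\Big(\frac wq\Big)^{3y}\le\big(C_1(y/q)^{1/4}\big)^y$$

for an absolute constant $C_1$. For a small constant $c_1>0$, these bounds sum to at most $1/4$ over $y\le c_1q$. Suppose that none of these events occurs. Then any $y$ triples, with $1\le y\le c_1q$, cover more than $2\cdot7y/4-3y=y/2$ variables exactly once. The cases $y=2$ and $y=3$ also show that the triples are distinct and that each pair of variables lies in at most two of them.

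**Step (b): Equivalence.** Let $c_0=c_1/12$ and $r\le c_0q$, and fix $b,b'$. For $Y\subseteq[M]$, let $e(Y)\in\mathbb F_2^q$ be the sum of the indicator vectors of the triples in $Y$, and let $d(Y)=\sum_{k\in Y}(b_k+b'_k)$. For a set $S$ of at most $3r$ variables, put

$$\mathcal Y_S=\{Y:\ |Y|\le6r,\ \operatorname{supp}e(Y)\subseteq S\}.$$

The symmetric difference of two members has size at most $12r\le c_1q$, and its image under $e$ is supported in $S$. By expansion, its size is at most $6r$. Hence $\mathcal Y_S$ is a vector space. By expansion again, $e$ is injective on it.

Call $z\in\mathbb F_2^S$ *consistent* if $\langle z,e(Y)\rangle=d(Y)$ for all $Y\in\mathcal Y_S$. The empty assignment is consistent, and so is every restriction of a consistent assignment. A consistent $z$ also extends consistently to any $S'\supseteq S$ of size at most $3r$. Indeed, the linear functionals $\langle z,\cdot\rangle$ on $\mathbb F_2^S$ and $e(Y)\mapsto d(Y)$ on $e(\mathcal Y_{S'})$ agree on the intersection $e(\mathcal Y_S)$ of their domains. They therefore have a common extension to $\mathbb F_2^{S'}$.

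Relate each tuple of $B(b)$ to its images under the shifts

$$(u,a)\mapsto(u,a+z_u),\qquad(k,\beta)\mapsto(k,\beta+z|_{e_k}),$$

where $z$ is a consistent assignment to the variables involved in the tuple. Taking $Y=\{k\}$ shows that the shifted columns belong to $B(b')$. Properties (E1)–(E3) are immediate. For (E4), extend $z$ separately to each variable and to each triple, and use that extension to shift the corresponding two rows or four columns. This proves (a).

**Step (c): Separation.** Identify a column with its set of three rows. Each triple $e$ has eight *lifts* $\{(u,\beta_u):u\in e\}$. For a row permutation $\pi$, we count the columns $F$ of $B(b)$ for which $\pi F$ is a column of $B(b')$. They are of three kinds.

*First kind: $F$ and $\pi F$ lift different triples.* Draw an arc $k\to k'$, with $k\ne k'$, for each lift of $e_k$ that $\pi$ maps to a lift of $e_{k'}$. Since the triples are distinct, every index meets at most 16 arcs. So $64q$ arcs would include $2q$ disjoint ones. Under the unconditioned draw of the triples, the probability that some $\pi$ has $2q$ disjoint arcs is at most

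$$(2q)!\binom M{2q}M^{2q}\Big(8\Big/\tbinom q3\Big)^{2q}\le\Big(8M^2\Big/\tbinom q3\Big)^{2q}=o(1).$$

Outside this event, there are at most $64q$ columns of the first kind.

*Second kind: they lift the same triple, and $\pi$ sends some row of $F$ to another variable.* That row determines two variables of the triple. This leaves at most two triples, each with two columns through that row. There are at most $8q$ such columns.

*Third kind: every row of $F$ keeps its variable.* The count depends on $\pi$ only through one of $3^{2q}$ patterns, which records whether each row is fixed, flipped or sent to another variable. Fix the triples, the pattern and $b$. The contribution of $e_k$ lies in $[0,4]$, depends only on $b'_k$, and has mean at most 2. By Hoeffding's inequality, the total exceeds $3M=384q$ with probability at most $e^{-16q}$. A union bound over the patterns and the at most $4^q$ pairs $(N,N')$ gives failure probability $o(1)$.

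With positive probability, none of the bad events occurs. Then at most $456q$ of the $512q$ columns are counted, which proves (b). □

### B.5 Proof of Theorem 4.1

The price is always at least 1. By enlarging $C$, we may therefore assume that $s$ is large and $r/s$ is small. Put

$$L=\lceil\ln s\rceil,\qquad q=\max\{\lceil r/c_0\rceil,\lceil\log_2s\rceil\},\qquad D=\min\{L,\lfloor s/(1024q)\rfloor\},$$

and let $N_1=512DL$ and $N_2=\lfloor s/2\rfloor$. Then $D\ge3$, $N_1<N_2\le2^q$, and $1/D=O(1/\ln s+r/s)$.

**Step (a): The prior.** Let $G_N=[B_N\mid\cdots\mid B_N]$ consist of $D$ copies of $B_N$. For $k\le N_2$, define the block-diagonal $n\times m$ matrices

$$T(N,k)=\tfrac1qG_N\oplus \mathrm{Id}_k\oplus0,\qquad t^N=T(N,N),\qquad x^N=\tfrac1DG_N\oplus \mathrm{Id}_{N-1}\oplus0.$$

They fit because $512qD\le s/2$. We have $x^N\in\mathcal X$ and $W(T(N,k))=512D+k$. Rows of the first block are *signal* rows, and rows of the identity block are *ordinary*.

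Draw $N\in\{N_1+1,\dots,N_2\}$ with weight $1/(N(N-1))$. Independently, draw $v\in[1,H]$ with weight $v^{-2}\,dv$, where $\ln H=2L\ln s$. The type profile is a uniformly random relabeling of $vt^N$. We omit the normalizing constant, which cancels in the ratio.

For a potential $\Phi$, put $\bar\Phi(t)=\int_1^H\Phi(vt)v^{-2}dv$. By (3), $0\le\bar\Phi(t)\le W(t)\ln H$. Integrating (2) by parts gives

$$\int_1^H\mathrm{rev}_\Phi(vt)\frac{dv}{v^2}=\frac{\Phi(Ht)}H-\Phi(t)+\bar\Phi(t)-\sum_i\big(\bar\Phi(t)-\bar\Phi(t[-i])\big).\tag{7}$$

**Step (b): Every ECN earns little.** Scaling preserves $r$-equivalence. So does repeating columns: relate two tuples if their copy numbers agree and their underlying tuples are related. So does appending a common diagonal block: use the identity on that block.

Let $\Phi$ be the potential of an ECN of order $r$. It is symmetric. By Lemma 4.2(a) and Theorem 3.5, the number $a_k=\bar\Phi(T(N,k))$ does not depend on $N$. For an ordinary buyer $i$, the profile $t^N[-i]$ is a relabeling of $T(N,N-1)$. After we discard the other buyers' nonnegative utilities, (7) at $t^N$ is at most

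$$W(t^N)+a_N-N(a_N-a_{N-1})\le2N+Na_{N-1}-(N-1)a_N.$$

The total revenue is therefore at most

$$\sum_{N=N_1+1}^{N_2}\Big(\frac2{N-1}+\frac{a_{N-1}}{N-1}-\frac{a_N}N\Big)\le2\ln s+\frac{a_{N_1}}{N_1}\le\Big(1+\frac2L\Big)\ln H.\tag{8}$$

**Step (c): An AMA reads the signal.** Let the menu consist of all relabelings of all the outcomes $x^N$, with zero boosts. Let $\Phi^*$ be its potential, and put $\gamma=\langle\frac1qG_N,\frac1DG_N\rangle=1536$. We claim that

$$\Phi^*(t^N)\le\gamma+N-1+1/D.\tag{9}$$

Consider any way of placing the rows and columns of $t^N$ on those of some $x^{N'}$. Signal rows placed on signal rows contribute at most $3/(qD)$ per signal column of $t^N$, and hence at most $\gamma$ in total. A signal row placed elsewhere contributes at most $1/q$, so these rows contribute at most 2 in total.

Suppose that $N'\ne N$. Complete the placement of signal rows on signal rows to a permutation of the $2q$ signal rows. By Lemma 4.2(b), at least $32qD$ signal columns contribute at most $2/(qD)$ each to the first total. Every ordinary row contributes at most 1. The inner product is thus at most $(\gamma-32)+2+N$.

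Suppose that $N'=N$, and let $k\le N-1$ ordinary rows be placed on ordinary rows. The remaining ordinary rows of $x^N$ contribute at most $1/q$ each. The remaining ordinary rows of $t^N$ contribute at most $1/D$ each. Since $1/q+1/D\le1$, the inner product is at most

$$\gamma+k+\frac{N-1-k}q+\frac{N-k}D\le\gamma+N-1+\frac1D.$$

This proves (9).

For every ordinary buyer $i$, a relabeling of $x^N$ shows that $\Phi^*(t^N)\ge\Phi^*(t^N[-i])\ge\gamma+N-1$. So each ordinary buyer has utility at most $1/D$. The signal buyers' total utility is at most the value they receive, which is at most $\gamma+2$. Since $\Phi^*$ is homogeneous,

$$\mathrm{rev}_{\Phi^*}(vt^N)\ge v\big((1-1/D)N-3\big).$$

Summing with the weights of the prior, the total revenue is at least

$$\Big(\Big(1-\frac1D\Big)\ln\frac{N_2}{N_1}-1\Big)\ln H.\tag{10}$$

**Step (d): Conclusion.** By Proposition 2.2, some NAM earns at least (10). Since $N_1=O(\ln^2s)$, the ratio of (10) to (8) is at least

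$$\ln s-\frac{\ln s}{D}-2\ln\ln s-O(1).$$

This gives the stated bound.

To obtain a density, replace $t^N$ by $t^N+\xi$, where $\xi$ is uniform on $[0,\zeta]^{n\times m}$. By (3), the right side of (7) is Lipschitz in $t$, with a constant that is the same for all potentials. For small $\zeta$, the bounds (8) and (10) therefore change by an arbitrarily small amount. □

### B.6 Proof of Lemma 4.4

Write $\kappa(x)=\sum_i\max_jx_{ij}$. For real $k\ge0$, put

$$\Gamma_k(t)=\max\{\langle t,x\rangle:\ x\in\mathcal X,\ \kappa(x)\le k\}.$$

This is concave in $k$. For $k\ge1$, the order-2 ECN $2m(\kappa(x)-k)_+$ has potential $\Gamma_k$ on $\mathcal B$. Indeed, if $\kappa(x)>k$, scaling $x$ by $k/\kappa(x)$ loses at most $2m(\kappa(x)-k)$ in welfare. Writing $R_k=\mathrm{rev}_{\Gamma_k}$, we thus have $\mathbb E[R_k]\le\mathrm{OPT}_2$.

The function $\Gamma_1$ is the largest row sum, and $R_1$ is the second largest. Hence $\Gamma_k\le\Gamma_1+(k-1)R_1$. For $k\ge s$, we have $\Gamma_k=W$ and $R_k=\mathrm{VCG}$. Comparing column by column gives $\Gamma_1+W_-\le W+\mathrm{VCG}$. So, for $k\ge1$,

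$$W_-\le\mathrm{VCG}+(k-1)R_1+(W-\Gamma_k).\tag{11}$$

Next, we show that for integers $2\le k<k'$,

$$(k-1)(\Gamma_{k'}-\Gamma_k)\le(k'-k)R_k+W_-.\tag{12}$$

The left side vanishes if $k\ge s$, so let $k<s$. Fix $t$, and let $x$ and $x'$ be optimal for the caps $k$ and $k'$. Choose $y_i\in[\max_jx_{ij},1]$ with $\sum_iy_i=k$, and put $g_i(a)=\Gamma_a(t[-i])$. Setting row $i$ of $x$ to zero gives an outcome that is feasible for the cap $k-y_i$. By the concavity of $g_i$, the payment under the cap $k$ satisfies

$$p_i\ge g_i(k)-g_i(k-y_i)\ge y_i\,\frac{g_i(k')-g_i(k)}{k'-k}\ge y_i\,\frac{\Gamma_{k'}(t)-\langle t_i,x_i'\rangle-\Gamma_k(t)}{k'-k}.$$

Sum over $i\ne i^*$. Since $\sum_{i\ne i^*}y_i\ge k-1$, $\sum_{i\ne i^*}\langle t_i,x_i'\rangle\le W_-$ and $p_{i^*}\ge0$, we obtain (12).

Apply (12) with $k=a^2+1$ and $k'=(a+1)^2+1$ for the integers $K<a\le\sqrt s$. Dividing by $a^2$ and summing gives

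$$W-\Gamma_{(K+1)^2+1}\le\sum_{K<a\le\sqrt s}\frac{2a+1}{a^2}R_{a^2+1}+\frac{W_-}K.$$

If the range of $a$ is empty, the left side is zero. The coefficients in the sum total at most $\ln s+1$. Substitute this into (11) with $k=(K+1)^2+1$, and take expectations. □

### B.7 Proof of Lemma 4.5

Let $\mathcal U\subseteq\mathcal B$ be the compact set of matrices with at most one nonzero entry per column. Write $z^\downarrow$ for the decreasing rearrangement of a vector $z$, and define

$$g(x)=\max_{u\in\mathcal U}\ \sum_i\langle u_i^\downarrow,x_i^\downarrow\rangle-\Phi(u).$$

Summation by parts writes $\langle u_i^\downarrow,x_i^\downarrow\rangle$ as a nonnegative combination of the top-$k$ sums of $x_i$. These sums are poolings over the goods. The function $g$ is convex and nondecreasing in them. It is invariant under permuting buyers, because $\mathcal U$ and $\Phi$ are. Thus $g$ is an ECN of order 2. Let $\Psi(t)=\max_{x\in\mathcal X}\langle t,x\rangle-g(x)$.

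Fix $u\in\mathcal U$. The rearrangement inequality gives $g(x)\ge\langle u,x\rangle-\Phi(u)$, so $\Psi(u)\le\Phi(u)$.

Conversely, let $x\in\mathcal X$ be a subgradient of $\Phi$ at $u$, and let $\hat x$ be its restriction to the support of $u$. Take any $w\in\mathcal U$. In each row, pair the positive entries of $w$ with those of $\hat x$ in decreasing order, until one list ends. Different rows have disjoint supports in both matrices, so these pairings extend to a single permutation of the goods. It yields a relabeling $\tilde w$ of $w$ with

$$\sum_i\langle w_i^\downarrow,\hat x_i^\downarrow\rangle-\Phi(w)\le\langle\tilde w,x\rangle-\Phi(\tilde w)\le\langle u,x\rangle-\Phi(u)=\langle u,\hat x\rangle-\Phi(u).$$

Hence $g(\hat x)\le\langle u,\hat x\rangle-\Phi(u)$, and so $\Psi(u)=\Phi(u)$. In particular, $\Psi(0)=0$.

For a general $t\in\mathcal B$, let $u\in\mathcal U$ keep one largest entry of each column. Then $W(t-u)=\mathrm{VCG}(t)$. By (3), both $\Phi(t)$ and $\Psi(t)$ lie in $[\Phi(u),\Phi(u)+\mathrm{VCG}(t)]$. □

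### B.8 Proof of Theorem 4.3

It suffices to treat $r=2$. For a NAM with potential $\Phi$, let

$$J_\Phi(t)=\Phi'(t)-\Phi(t)+\Phi(t[-i^*])$$

be the realized welfare minus the utility of buyer $i^*$. It also equals $p_{i^*}$ plus the value received by the other buyers. Utilities and payments are nonnegative, so

$$\mathrm{rev}_\Phi\le J_\Phi\le\mathrm{rev}_\Phi+W_-.\tag{13}$$

By Proposition 2.2, we need only bound the revenue of a symmetric $\Phi$. Take $\Psi$ from Lemma 4.5, and let $c=1+1/K$ for an integer $K\ge2$. Then $\Psi_c$ is also the potential of an order-2 ECN. For $t\in[0,1]^{n\times m}$, (4) and Lemma 4.5 give

$$\Psi_c'(t)-\Psi_c(t)\ge\frac{\Psi(ct)-c\Psi(t)}{c(c-1)}\ge\frac{\Phi(ct)-c\Phi(t)}{c(c-1)}-2K\,\mathrm{VCG}(t)\ge\frac{\Phi'(t)-\Phi(t)}c-2K\,\mathrm{VCG}(t).$$

They also give $\Psi_c(t[-i^*])\ge\Phi(t[-i^*])-\mathrm{VCG}(t)$. Since $\Phi\ge0$, adding the two inequalities yields $J_{\Psi_c}\ge J_\Phi/c-(2K+1)\,\mathrm{VCG}$. By (13),

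$$\mathrm{rev}_\Phi\le c\,\big(\mathrm{rev}_{\Psi_c}+(2K+1)\,\mathrm{VCG}+W_-\big).$$

Take expectations, and use $\mathbb E[\mathrm{VCG}]\le\mathrm{OPT}_2$ and Lemma 4.4:

$$\mathrm{OPT}\le\Big(1+\frac1K\Big)\Big(2K+2+\frac K{K-1}\big(\ln s+(K+1)^2+2\big)\Big)\mathrm{OPT}_2.$$

The choice $K=\lceil(\ln s)^{1/3}\rceil+1$ completes the proof. □

### B.9 Proof of Proposition 5.1

We have $W(t^\pm)=18$, and $W(t^\pm[-i])=15$ for every $i$.

**Step (a): ECNs.** Relate two tuples of length at most 2 if they have the same shape, their corresponding goods lie in the same half of the matrix, and their buyer–good entries agree. Within a half, all rows and columns of both matrices have the same multiset of entries, so (E4) holds. Hence $t^+$ and $t^-$ are 2-equivalent.

Let $\Phi$ be the potential of an order-2 ECN, and put $w=\Phi'(t^+)\ge\mathrm{rev}_\Phi(t^+)$. By Theorem 3.5 and convexity, $\Phi(Ht^-)=\Phi(Ht^+)\ge(H-1)w$. Subtracting only the utility of buyer 1 gives

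$$\mathrm{rev}_\Phi(Ht^-)\le18H-(H-1)w+15H.$$

The expected revenue is at most $(1-1/H)w+33-(1-1/H)w=33$.

**Step (b): An AMA.** Obtain $Y$ from $A$ by replacing 2 with $3/4$ and 1 with $1/4$, and put $x^\circ=[Y\mid Y]$. After any relabeling, the columns of $x^\circ$ are either all columns of $Y$ or all columns of $Y^\top$.

A column of $A$ has inner product at most $7/4$ with a column of $Y$, and at most $3/2$ with a column of $Y^\top$. For $A^\top$, the two bounds are exchanged. So the best relabeling of $x^\circ$ is worth $15.75$ to $t^+$, and at most $6\cdot\frac74+3\cdot\frac32=15$ to $t^-$.

Offer the following menu.

| Outcomes | Boost |
|---|---|
| The empty outcome | $0$ |
| Relabelings of $x^\circ$, and nonempty deterministic outcomes that serve at most two buyers | $-15.75$ |
| All other deterministic outcomes | $-15.75-3H$ |

At $t^+$, the potential is 0 and $x^\circ$ is optimal. All utilities vanish, and the revenue is $15.75$. At $Ht^-$, the potential is $15H-15.75$ and the efficient outcome is optimal. Removing any buyer leaves the potential unchanged, so the revenue is $18H$. The expected revenue is $33.75-15.75/H$, and by Proposition 2.2 some NAM attains it. □
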